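# Recomputation is optimal for online approximation of HAC

Claude

*Autonomous unpublished manuscript*

## Abstract

Average-linkage hierarchical agglomerative clustering (HAC) is an offline procedure. Menon et al. (2019) proposed to follow its output online, approximately in triplet distance, by splitting the current tree into a few subtrees and merging them again. A random tree is at expected distance $2/3$ from the HAC tree, and recomputation in every round gives distance $0$. We show that, in the worst case, distance $2/3-\delta$ already costs essentially as much as recomputation, for every constant $\delta>0$. First, any split-merge algorithm needs $\Omega(n)$ subtrees per point, even for unit vectors of polylogarithmic dimension. Second, an algorithm that keeps $S=o(n^2)$ bits between rounds needs $\Omega(n^3/(S+n))$ black-box similarity evaluations per point. Both bounds are unconditional. Third, with unrestricted memory, $n^{2-o(1)}$ time per point is needed under the online matrix-vector hypothesis, and for low-dimensional vectors under the 3-orthogonal-vectors hypothesis. All bounds are amortized and hold for randomized algorithms against an oblivious adversary.

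## 1 Introduction

Hierarchical clustering describes a dataset at all granularities at once, and average-linkage HAC is a standard way to compute it. When points arrive one at a time, the simplest way to keep the hierarchy current is to run HAC again after each arrival. This takes quadratic time per point.

One would prefer an online algorithm that is:

- *local*, changing little of its tree in each round;
- *economical* in memory and time; and,
- *faithful*, staying close to the tree of offline HAC.

Menon et al. (2019) made the last requirement precise using the triplet distance. They described a family of split-merge algorithms, with full recomputation (Naïve$_1$) at one end. Their algorithm OHAC splits along a single root-to-leaf path. For admissible linkages it takes linear time per round when its tree is balanced, and it follows HAC well in their experiments. This raises the question of how much accuracy can be guaranteed short of recomputation.

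In this paper, we show that no constant advantage over a random tree can be guaranteed. Call an algorithm *$\delta$-accurate* if its expected triplet distance from HAC is always at most $2/3-\delta$. Our contributions are as follows:

1. A $\delta$-accurate split-merge algorithm needs $\Omega(n)$ subtrees per point, however it splits and merges (Theorem 1). This is optimal, and it holds for the two forms of average linkage that Menon et al. list as admissible.
2. A $\delta$-accurate algorithm with $S=o(n^2)$ bits of memory needs $\Omega(n^3/(S+n))$ similarity evaluations per point (Theorem 2).
3. A $\delta$-accurate algorithm with truly subquadratic amortized time would refute the online matrix-vector hypothesis. One for low-dimensional vectors would refute the 3-orthogonal-vectors hypothesis (Theorem 3).

In §2, we define the problem and review earlier work. In §3, §4 and §5, we present the bounds on splitting, memory and time. Complete proofs are in the Appendix.

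## 2 Background and related work

### 2.1 Average-linkage HAC: definition

A *hierarchy* is a rooted binary tree whose leaves are the input points. Its *clusters* are the leaf sets of its nodes. Given symmetric similarities $w$, HAC starts from singletons and repeatedly merges two clusters $E,F$ maximizing

$$\overline w(E,F)=\frac{1}{|E||F|}\sum_{x\in E,\,y\in F}w(x,y).$$

Ties are broken by any fixed rule. An increasing affine transformation of $w$ does not affect HAC, so the negative similarities used below can be shifted away.

For vectors, $w(x,y)$ may be any of $\langle x,y\rangle$, $-\|x-y\|^2$ and $-\|x-y\|$. Our results on vectors hold for each of the three.

### 2.2 Online approximation of HAC: the problem

A hierarchy *resolves* three distinct leaves as $xy|z$ if some cluster contains $x$ and $y$ but not $z$.

**Definition 1 (Triplet distance).** $\Delta(T,T')$ is the fraction of three-element sets of leaves that $T$ and $T'$ resolve differently.

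Let $T_k^*$ be the HAC tree of the first $k$ points of a stream, and let $T_k$ be the tree of an online algorithm. The algorithm may know an upper bound $n$ on the length of the stream.

**Definition 2 (Accuracy).** An algorithm is *$\delta$-accurate* if $\mathbb E\,\Delta(T_k,T_k^*)\le 2/3-\delta$ for every fixed stream and every $k\ge3$.

A uniformly random hierarchy achieves $\delta=0$ without reading any similarity. Naïve$_1$ achieves $\delta=2/3$ in time $O(k^2)$ per round, given the similarities (see Müllner, 2011).

### 2.3 Dynamic clustering: algorithms and lower bounds

Single linkage can be updated exactly with linear time and memory per point (Sibson, 1973). PERCH (Kobren et al., 2017) and GRINCH (Monath et al., 2019) repair a tree by rotations and grafts. DynHAC (Yu et al., 2025) maintains a tree in which every merge is nearly best. That is a different notion of approximation, and our bounds do not apply to it.

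Ackerman and Dasgupta (2014) prove memory lower bounds for incremental flat clustering. Offline HAC is at least as hard as closest pair, for which Karthik and Manurangsi (2019) give a conditional quadratic bound. Bateni et al. (2024) prove sequential and parallel hardness for offline average linkage on graphs.

The closest work is by Tseng, Dhulipala and Shun (2022). They observe that one edge update can completely change a dendrogram. They also prove conditional bounds, some from the online matrix-vector hypothesis, for membership and counting queries under edge updates. For membership queries under average linkage, their bounds are at most $n^{1-o(1)}$. Our results differ in three respects:

1. They apply to any tree that is slightly correlated with the HAC tree. Such a tree need not share any nontrivial cluster with it, so instability of HAC alone gives no bound.
2. They use only point insertions and are amortized. Theorems 1 and 3(b) hold for low-dimensional vectors.
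3. They match the cost of recomputation, and Theorems 1 and 2 need no hypothesis.

## 3 Lower bound on splitting

In each round, a *split-merge algorithm* partitions its tree into $s$ disjoint rooted subtrees. It then joins these and the new point into a hierarchy. We allow both steps to be arbitrary, with unlimited computation.

**Theorem 1 (Splitting).** *Fix $\delta>0$. For all large $n$, there is a distribution on streams of at most $n$ unit vectors of dimension $(\log n)^{O(1)}$, with $\Omega(\delta n)$ designated rounds, such that in each designated round every split-merge algorithm satisfies*

$$\mathbb E\,\Delta(T_k,T^*_k)\ \ge\ \frac23-\frac\delta2-O(\delta^{-3})\,\frac{\mathbb E\,s}{n}.$$

*Hence a $\delta$-accurate algorithm uses $\Omega(\delta^4n)$ subtrees in expectation in each of these rounds, and $\Omega_\delta(n^2)$ in total.*

*Proof sketch (full proof in Appendix A.4).* Almost all points form a *payload*, on which we fix about $\log^2n$ random labelings. We build a *selector*, in which one new point determines which labeling HAC follows. Whatever the algorithm's current tree, a typical labeling is nearly uniform on most short runs of consecutive leaves. A tree that keeps most runs intact is therefore nearly uncorrelated with it. ∎

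OHAC uses at most one more subtree than the height of its tree. On these streams it therefore either has linear expected height, far beyond the balance assumption of Menon et al., or is within $\delta$ of a random tree's distance. The theorem also holds when the tree is changed by $g$ rotations or prune-and-regraft moves, with $s=3g+1$.

## 4 Lower bound on memory and similarity evaluations

Now let the algorithm rebuild its tree freely. It may evaluate the similarity of any two points seen so far through an oracle. It keeps at most $S$ bits between rounds, including any stored tree. The round number, a read-only random string, and computation within a round are free.

**Theorem 2 (Memory).** *For every $\delta>0$ there is $c>0$ such that the following holds for all large $n$. If $S\le cn^2$, every $\delta$-accurate algorithm makes at least $c\,n^4/(S+n)$ evaluations in expectation on some stream of at most $n$ points.*

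Thus an algorithm that stores a tree with $O(\log n)$ bits per node needs $\Omega(n^2/\log n)$ evaluations per point. Naïve$_1$ needs no memory and $O(n^2)$ evaluations per point. At the other end, storing the whole similarity matrix leaves $O(n)$ evaluations per point.

*Proof sketch (full proof in Appendix A.5).* We use $J=\Theta(1+S/n)$ labelings and hide each label among $\Theta(n/J)$ similarities. For a fixed memory content, the chance of correlating with the labelings after few evaluations is $2^{-\Omega(nJ)}$. A union bound over memory contents finishes the proof. ∎

This union bound is a standard way of handling advice. Chakraborty, Kamma and Larsen (2018) prove a tradeoff of the same form for succinct Boolean matrix-vector multiplication.

## 5 Lower bounds on running time

For unrestricted memory, we give reductions from two problems. Both assumptions concern bounded-error randomized algorithms and every constant $\gamma>0$.

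**Assumption 1 (OMv).** Given an $N\times N$ Boolean matrix $G$ and $N$ vectors $v$ online, the Boolean products $Gv$ cannot be computed in total time $O(N^{3-\gamma})$.

Henzinger et al. (2015) show that this implies the same statement for computing the Boolean products $u^{\mathsf T}Gv$ of $N$ online pairs $(u,v)$.

**Assumption 2 (3-OV, moderate dimension).** Given sets $A,B,C\subseteq\{0,1\}^d$ of size $N$, one cannot decide in time $N^{3-\gamma}d^{O(1)}$ whether some $(a,b,c)\in A\times B\times C$ has $\sum_j a_jb_jc_j=0$.

We do not use the Strong Exponential Time Hypothesis, whose refutation was recently reported (see Brunner et al., 2026). We know of no refutation of either assumption above.

**Theorem 3 (Time).** *Fix $\delta,\gamma>0$.*

*(a) Suppose each point arrives with its $O(\log n)$-bit similarities to all earlier points. A $\delta$-accurate algorithm with total time $O(n^{3-\gamma})$ refutes Assumption 1.*

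*(b) Suppose the points are unit vectors in $\mathbb R^D$, given to $O(\log(nD))$ bits. A $\delta$-accurate algorithm with total time $n^{3-\gamma}D^{O(1)}$ refutes Assumption 2.*

*Proof sketch (full proof in Appendix A.6).* We attach a *tester* to each labeling of the selector. A few insertions pose one question to each tester. If some answer is yes, HAC follows the labeling of a tester that says yes. An accurate tree need not identify this labeling, but it does identify one that HAC did not follow. Discarding the corresponding question leaves a yes among the rest, so repeated discarding finds one. ∎

The discarding argument adapts an idea from membership-comparable sets (Ogihara, 1995). Part (b) uses the Reed–Solomon graph of Karthik and Manurangsi (2019). Making average linkage carry out a greedy selection is in the spirit of Bateni et al. (2024).

## 6 Conclusion

On worst-case streams, beating a random tree in triplet distance requires as many splits as recomputing HAC, up to a constant. With near-linear memory it requires nearly as many similarity evaluations, and conditionally it requires nearly as much time.

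Our streams are adversarially ordered, and we do not claim that their HAC trees are balanced. The results do not address the Moseley–Wang revenue of OHAC. We leave open the case of fixed dimension, and the exact memory tradeoff for $n\ll S\ll n^2$.

# Supplementary material

## A Proofs of results in main body

Throughout, $Q=\lceil30/\delta\rceil$ and $\varepsilon=1/Q$. The payload is $P=[m]$, where $m$ is a large multiple of $Q^3$. Hidden constants may depend on $\delta$ unless the dependence is displayed.

We often use the following *averaging principle*. Divide the current clusters into groups, and suppose that clusters in different groups have similarity at most $\tau$. This stays true after merges within groups. So HAC does not merge across groups while some pair has similarity above $\tau$.

### A.1 Labelings and scores

A *labeling* is a map $\sigma:P\to[Q]$. It is *even* if each label class has at most $2m/Q$ points. A hierarchy *respects* $\sigma$ if every nonempty class is a cluster of its restriction to $P$.

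Let $T$ be a hierarchy whose leaves include $P$, and let $R$ be a hierarchy on $[Q]$. Draw $x,y,z\in P$ independently and uniformly. Let $\operatorname{agr}(T,\sigma,R)$ be the probability that their labels are distinct and that $T$ resolves the points as $R$ resolves their labels. Put

$$\operatorname{score}(T,\sigma)=\max_R\operatorname{agr}(T,\sigma,R).$$

For any $R$, symmetry gives the following fact.

$(*)$ Three independent uniform labels are distinct and have a prescribed resolution in $R$ with probability at most $1/3$.

**Lemma 1.** *Let $T,T^*$ have the same leaves, at most $(1+\varepsilon)m$ in number. If $T^*$ respects an even labeling $\sigma$, then $1-\Delta(T,T^*)\le\operatorname{score}(T,\sigma)+10\varepsilon$.*

*Proof.* Sampling three leaves with replacement changes the agreement probability by at most $3/m\le\varepsilon$. Some leaf lies outside $P$ with probability at most $3\varepsilon$. Two labels coincide with probability at most $6\varepsilon$. On all other triples, $T^*$ follows a single hierarchy $R$ on the labels. ∎

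For $E\subseteq P$, let $\operatorname{tv}_t(E)$ be the total variation distance between the uniform distribution on $[Q]$ and the $\sigma_t$-label of a uniform point of $E$. A family $\sigma_1,\dots,\sigma_J$ is *good* if all its members are even and

$$\frac1J\sum_t\operatorname{tv}_t(E)\le\varepsilon\qquad\text{whenever }|E|=Q^3.$$

For $J=\Theta(\log^2m)$, independent uniform labels form a good family with probability $1-o(1)$. Indeed, $\mathbb E\operatorname{tv}_t(E)\le\frac12\sqrt{Q/|E|}=\varepsilon/2$. By Hoeffding's inequality, a given $E$ fails with probability at most $e^{-J\varepsilon^2/2}$, and there are at most $m^{Q^3}$ sets. Evenness follows from a Chernoff bound.

**Lemma 2.** *Fix a good family and a linear order on $P$. Let $T^1,\dots,T^J$ be hierarchies such that every cluster of $T^t$ meets $P$ in a union of at most $s_t$ intervals. Then*

$$\frac1J\sum_t\operatorname{score}(T^t,\sigma_t)\le\frac13+3\varepsilon+\frac{15Q^3}{m}\cdot\frac1J\sum_ts_t .$$

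*Proof.* Cut the order into blocks of $Q^3$ points. Fix $t$ and $R$. Draw $x,y,z$, and draw $x',y',z'$ independently and uniformly from their respective blocks.

Consider replacing $x$ by $x'$. Except with probability $5/m$, we have $y\ne z$ and $x,x'\notin\{y,z\}$. Let $E_y\ni y$ and $E_z\ni z$ be the clusters of the two children of $\operatorname{lca}(y,z)$. The resolution is $xy|z$ if $x\in E_y$, it is $xz|y$ if $x\in E_z$, and it is $yz|x$ otherwise. At most $4s_t$ blocks are cut by $E_y$ or $E_z$. So the resolution changes or is undefined with probability at most $(4s_tQ^3+5)/m\le5s_tQ^3/m$. The same bound applies when we next replace $y$, and then $z$.

Given the three blocks, the labels of $x,y,z$ are independent of each other and of $(x',y',z')$. By $(*)$,

$$\operatorname{agr}(T^t,\sigma_t,R)\le\frac13+3\,\mathbb E_{\text{block }E}\operatorname{tv}_t(E)+\frac{15s_tQ^3}{m}.$$

Maximize over $R$ and average over $t$. ∎

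### A.2 Realizing similarities by unit vectors

We describe instances by *sites*, each repeated with some multiplicity, and by *ideal* similarities $w$ between distinct sites. Charikar et al. (2019) used dimension reduction to embed hard instances for average linkage. We also need certain similarities to be exact.

Call $w$ on a site set $V$ *$L$-simple*, where $L\ge13$, if $|V|\le2^L$, $|w|\le L$, and there are:

- at most $L$ *global* sites;
- a graph $\Gamma$ of maximum degree at most $L$ on the other sites; and,
- vectors $\phi(x)\in\mathbb R^L$ of norm at most $L$, with $w(x,y)=\langle\phi(x),\phi(y)\rangle$ for all distinct, non-global, non-adjacent $x,y$.

**Lemma 3.** *For $L$-simple $w$, there are vectors of squared norm $\Lambda=L^8$ in dimension $L^{O(1)}$ whose inner products are within $2/L$ of $w$. They equal $w$ on the edges of $\Gamma$ and on pairs containing a global site. The construction takes time $|V|L^{O(1)}$.*

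*Proof.* Map each global site $g$ to $\sqrt\Lambda\,e_g$, using a new coordinate. For any other site $x$, extend $\phi(x)$ to $\phi'(x)$ by putting $w(x,g)/\sqrt\Lambda$ in coordinate $g$. Pairs containing a global site are now exact. Other inner products have changed by at most $L^3/\Lambda\le1/L$.

For each edge $xy$ of $\Gamma$, introduce a *feature* with coefficient $1$ at $x$ and $w(x,y)-\langle\phi'(x),\phi'(y)\rangle$ at $y$. These coefficients have absolute value at most $2L^2$. Give each non-global site one private feature, whose coefficient raises its squared norm to $\Lambda$. The feature coefficients of a site have $\ell_1$-norm at most $2L^4$.

Two features *conflict* if they occur at the same site or at adjacent sites. Greedily color the features with $O(L^2)$ colors so that conflicting features differ. Take a prime $p=\Theta(L^{10})$ with $p\ge4L^{10}$, and give each color its own $p^2$ coordinates. Assign distinct polynomials of degree less than $L$ over $\mathbb F_p$ to the features. Represent a feature by the normalized indicator of its polynomial's graph, in the coordinates of its color.

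Conflicting features are orthogonal, so norms and edge values are exact. Distinct features have inner product in $[0,L/p]$. Non-adjacent sites share no feature, so their additional error is at most $(2L^4)^2L/p\le1/L$. ∎

Two of these vectors with inner product $u$ satisfy

$$\Lambda-\tfrac12\|x-y\|^2=u,\qquad 2\Lambda-\sqrt{2\Lambda}\,\|x-y\|=2\Lambda\bigl(1-\sqrt{1-u/\Lambda}\bigr).$$

The last expression increases with $u$ and differs from $u$ by at most $u^2/\Lambda$. So, after an affine normalization, each of the three vector similarities has these properties:

- HAC begins by merging the copies of each site;
- all other similarities are within $\eta=4/L$ of ideal; and,
- comparisons among the exact pairs of Lemma 3 are preserved.

Rescaling gives unit vectors. Every strict comparison below has margin at least $(nL)^{-O(1)}$, and ties may be broken arbitrarily. Hence rounding to $O(\log(nL))$ bits is harmless.

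### A.3 The selector

Fix a good family with $J=\Theta(\log^2m)$. Put $W=\lfloor\varepsilon m/(1000QJ)\rfloor$ and $H=100QW$. The selector consists of:

- the payload, each point with multiplicity one;
- one *key*, and a *lid* for each $t\in[J]$, each with multiplicity $H$; and,
- a *hub* $(t,\lambda)$ for each $t\in[J]$ and $\lambda\in[Q]$, with multiplicity $W$.

The key, lids and hubs are the global sites. Together they have at most $\varepsilon m/4$ points. The input may also contain extra sites, some of which are *tokens*, each with a type $t\in[J]$. The nonzero ideal similarities involving a selector site are as follows.

| Pair | Similarity |
|---|---|
| token of type $t$, lid $t$ | $9$ |
| token, key | $8.5$ |
| lid, key | $8$ |
| lid $t$, hub $(t,\lambda)$ | $7$ |
| payload point $i$, hub $(t,\sigma_t(i))$ | $1$ |
| payload point, lid | $-1$ |
| key, hub | $-8$ |

Distinct tokens have ideal similarity $0$. We require $\eta\le W/(4m)$, which is less than $1/100$.

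**Lemma 4.** *Suppose that at some moment the clusters of HAC are:*

- *the sites of the selector;*
- *some tokens, called free, with at most $H/100$ points in total; and,*
- *other clusters, called debris, each with ideal similarity at most $6$ to the key, to each lid and to each free token.*

*Then the final tree respects some $\sigma_{t^*}$. If there is a free token, $t^*$ can be taken to be the type of one.*

*Proof.* By averaging, debris merges only with debris while some similarity exceeds $6.5$. We may therefore ignore it in the first three steps.

*Step 1.* A lid that has absorbed some tokens has similarity at least $9/1.01-\eta>8.9$ to any remaining free token of its type. All other pairs have similarity at most $8.5+\eta$. So every free token joins its lid.

*Step 2.* The best pair is now the key and a lid cluster. All lids without tokens have the same similarity to the key, about $8$. A lid with a token has strictly larger similarity. So the key merges with some lid $t^*$, which has a token if any lid does.

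*Step 3.* The key's cluster has similarity below $4.3$ to other lid clusters, and negative similarity to every hub. For $t\ne t^*$, lid $t$ with its tokens and any of its hubs has at most $1.02H$ points. Its similarity to a remaining hub $(t,\lambda)$ is at least $7/1.02-\eta>6.8$. All other pairs have similarity at most $1+\eta$. So every lid $t\ne t^*$ absorbs its hubs.

*Step 4.* For each $\lambda$, form a group from hub $(t^*,\lambda)$ and the points of $\sigma_{t^*}^{-1}(\lambda)$. Put all other clusters into one more group. Ideal similarities across groups are at most $0$. In particular, the key's cluster has similarity proportional to $7H-8H$ to a hub of $t^*$. Any other lid cluster has similarity proportional to $W-H$ to a payload point.

Actual similarities across groups, and between payload points, are thus at most $\eta$. Within group $\lambda$, the cluster containing the hub has similarity at least $W/(W+m)-\eta>\eta$ to each remaining point. Hence each group $\lambda$ becomes a cluster. ∎

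### A.4 Proof of Theorem 1

Let $m$ be the largest multiple of $Q^3$ that is at most $n/2$. Insert the selector. Then repeat the following $\lfloor\varepsilon m/4\rfloor$ times:

1. Insert one token of an independent uniform type. This is a designated round.
2. Insert its *mate*, which has ideal similarity $12$ to this token and $0$ to everything else.

The stream has at most $(1+\varepsilon)m$ points. Apply Lemma 3 in advance to all possible tokens and mates, so that coordinates reveal nothing about future types. Here $\Gamma$ is the token–mate matching, $\phi=0$, and $L=O(\log^2m)$ suffices.

In a designated round, every earlier token merges with its mate and becomes debris. The new token is the only free one. If its type is $t$, Lemma 4 shows that $T_k^*$ respects $\sigma_t$.

Condition on the algorithm's coins and on the earlier types. This fixes $T_{k-1}$. Order $P$ by a left-to-right order of its leaves. Let $T^t$ be the algorithm's next tree, and $s_t$ its number of subtrees, if the new type is $t$.

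Apart from the new point, a cluster of $T^t$ is either an old cluster or a union of some of the $s_t$ subtrees. It therefore meets $P$ in at most $s_t$ intervals. Lemmas 1 and 2 give

$$\mathbb E\,[1-\Delta(T_k,T_k^*)]\le\frac13+13\varepsilon+\frac{15Q^3\,\mathbb E\,s}{m}.$$

Since $13\varepsilon\le\delta/2$, the theorem follows.

Finally, a prune-and-regraft move, of which a rotation is a special case, relocates one interval of the leaf order. It breaks at most three adjacencies. After $g$ moves, every cluster is a union of at most $3g+1$ old intervals, and the same proof applies. ∎

### A.5 Proof of Theorem 2

With arbitrary similarities, insertions can make HAC run on any chosen subset.

**Lemma 5.** *Let $Y$ be an initial set with $|w|\le13$, in a stream of at most $n$ points. For any $Y'\subseteq Y$, one can insert a single point, a mask, after which the HAC tree restricted to $Y'$ is a HAC tree of $Y'$. After one more point, an eraser, this can be repeated with another subset. All similarities are $O(n)$ in absolute value.*

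*Proof.* Let $Z=39n$. The mask has similarity $Z$ to $Y\setminus Y'$ and $-Z$ to $Y'$. Its eraser has similarity $2Z$ to it. All other pairs involving a mask or eraser have similarity $-4Z$.

Each old mask first merges with its eraser. The resulting pair has similarity at most $-Z$ to every other point. The cluster of the current mask has similarity at least $Z/n-13>13$ to each remaining point of $Y\setminus Y'$, so it absorbs them all. Every cluster outside $Y'$ now has similarity below $-13$ to every point of $Y'$. By averaging, HAC finishes clustering $Y'$ before joining it to anything else. ∎

**The stream.** Choose $m$ as in A.4. Let $J=\lceil C(S+m)/m\rceil$ for a large constant $C=C(\delta)$, and let $h=\lfloor\varepsilon m/(2QJ)\rfloor$. If $c$ is small enough, then $h\ge1$.

The set $Y$ consists of the payload and $J$ groups. Each group has $Q$ hubs of $h$ points each, so it has $\kappa=Qh$ points. Points in the same hub have similarity $2$. For each $(i,t)\in P\times[J]$, independently choose a uniform point of group $t$, called the *mark* of $(i,t)$. It has similarity $1$ to $i$. All other similarities in $Y$ are $0$. Let $\sigma_t(i)$ be the index of the hub containing the mark. All $\sigma_t$ are even with probability $1-o(1)$.

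On the payload together with group $t$, HAC first forms the hubs. After that, the only positive similarities are between a hub's cluster and the remaining points with its label. So the tree respects $\sigma_t$.

After $Y$, insert $\lfloor\varepsilon m/4\rfloor$ mask–eraser pairs. Each mask selects the payload and an independent uniform group. There are at most $(1+\varepsilon)m$ points in all.

**A fixed memory content.** Fix a mask round, the random string, and the earlier choices of groups. Also fix a memory content, independently of the marks. Starting from it, run the round once for each $t\in[J]$, with a budget of $\Pi=\lfloor\varepsilon^2m\kappa\rfloor$ evaluations per run. Let $T^t$ be the output, or a default tree if the run does not finish within its budget.

Call $(i,t)$ *spoiled* if these runs together find its mark, or examine more than $\varepsilon\kappa$ of its $\kappa$ possible positions. At most $J\Pi/(\varepsilon\kappa)\le\varepsilon mJ$ pairs are spoiled in the second way.

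Any other spoiled pair was found by an evaluation made when fewer than $\varepsilon\kappa$ of its positions had been excluded. Each such evaluation succeeds with conditional probability at most $2/\kappa$. The number of successes is thus dominated by a binomial variable of mean at most $2\varepsilon^2mJ$. It exceeds $\varepsilon mJ$ with probability at most $(2e\varepsilon)^{\varepsilon mJ}\le2^{-\varepsilon mJ}$.

Condition on a transcript with at most $2\varepsilon mJ$ spoiled pairs. The trees $T^t$ are now fixed, and the marks are still independent. Each unspoiled label is within $\varepsilon$ of uniform in total variation. For fixed $R_1,\dots,R_J$, fact $(*)$ gives

$$\mathbb E\,\frac1J\sum_t\operatorname{agr}(T^t,\sigma_t,R_t)\le\frac13+3(\varepsilon+2\varepsilon).$$

One mark changes this average by at most $3/(mJ)$. By McDiarmid's inequality, the average exceeds $1/3+10\varepsilon$ with probability at most $e^{-2\varepsilon^2mJ/9}$. There are $2^{O(J)}$ choices of the $R_t$. Therefore

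$$\Pr\Bigl[\frac1J\sum_t\operatorname{score}(T^t,\sigma_t)>\frac13+10\varepsilon\Bigr]\le2^{-\Omega(mJ)},$$

where the hidden constant does not depend on $C$.

**The actual memory content.** For large $C$, a union bound covers all of the at most $2^{S+1}$ memory contents, with total failure probability $o(1)$. In particular it covers the actual content, which depends on the marks but not on the new choice of $t$.

By Lemma 1, the budgeted algorithm has $\mathbb E[1-\Delta]\le1/3+20\varepsilon+o(1)$. Since $20\varepsilon\le2\delta/3$, a $\delta$-accurate algorithm exceeds the budget with probability at least $\delta/4$. It therefore makes

$$\Omega(\Pi)=\Omega(m^2/J)=\Omega\bigl(n^3/(S+n)\bigr)$$

evaluations in expectation in each of $\Omega(n)$ rounds. Some fixed stream attains at least the expected total. ∎

### A.6 Proof of Theorem 3

We may assume $\gamma\le1$. In both reductions, $J=\lceil\ln^2N\rceil$ and $\log m=\Theta(\log N)$. We draw the labelings at random and condition on their being good.

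**Lemma 6.** *Fix a stream and a round $k\le(1+\varepsilon)m$ in which $T_k^*$ respects $\sigma_{t^*}$. From the trees of $O(\log m)$ independent copies of a $\delta$-accurate algorithm, one can find an index $t\ne t^*$ in time $m(\log m)^{O(1)}$, with failure probability at most $m^{-3}$.*

*Proof.* Put $\mu_t=\mathbb E\operatorname{score}(T_k,\sigma_t)$. Lemma 1 gives $\mu_{t^*}\ge1/3+20\varepsilon$. Apply Lemma 2 with all $T^t=T_k$, the leaf order of $T_k$, and $s_t=1$. This shows that the average of the $\mu_t$ is at most $1/3+4\varepsilon$.

There are only $O(1)$ hierarchies $R$. So by Hoeffding's inequality, sampling $O(\log m)$ triples in each copy estimates every $\mu_t$ to within $\varepsilon$, with the stated probability. Return the index with the smallest estimate. ∎

#### Part (a)

**The testers.** Let $Y$ consist of the selector and $J$ testers. Use exact ideal similarities, and similarity $13$ between copies of a site. Tester $t$ has single points $\alpha_i,\beta_i,\pi_i$ for $i\in[N]$, where the $\pi_i$ are tokens of type $t$. Within a tester, set

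$$w(\alpha_i,\beta_{i'})=10\,G_{ii'},\qquad w(\alpha_i,\pi_i)=9.5 .$$

All other similarities among tester points are $0$. Choose $m=N(\log N)^{O(1)}$ so that $5JN\le H/100$.

Given $v$ and sets $U_1,\dots,U_J\subseteq[N]$, insert a mask. It keeps the selector and, in tester $t$, the points $\alpha_i,\pi_i$ for $i\in U_t$ and $\beta_{i'}$ for $v_{i'}=1$.

On this subset, HAC forms a maximal matching of the pairs at similarity $10$. It then joins each unmatched $\alpha_i$ to $\pi_i$. The resulting pairs have similarity at most $5$ to everything else, so Lemma 4 applies. Tester $t$ has a free token exactly when $U_t$ contains a *hit*, meaning an index $i$ with $(Gv)_i=1$. Thus, if some $U_t$ contains a hit, so does $U_{t^*}$.

**The reduction.** To answer $(u,v)$, start with $U=\{i:u_i=1\}$. While $|U|\ge J$, divide $U$ into $J$ nearly equal parts, insert the mask, discard the part returned by Lemma 6, and insert the eraser. If $U$ had a hit, it still has one. After $O(J\log N)$ steps, fewer than $J$ indices remain, and we check them directly.

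For each $j$, use a separate set of copies of the algorithm for the $j$-th steps of all queries. The stream of the $j$-th set depends only on the input, the labelings, and the coins used for steps before $j$. It is independent of that set's own coins, as Lemma 6 requires.

Each stream has at most $2N$ points after $Y$, and so at most $(1+\varepsilon)m$ in all. All answers are correct with probability $1-o(1)$. The total time is $N^{3-\gamma}(\log N)^{O(1)}$, contradicting Assumption 1. ∎

#### Part (b)

We may assume $d\le N$, since otherwise exhaustive search takes time $d^{O(1)}$. Write $A=\{a^i\}$ and $B=\{b^i\}$.

**Polynomials.** Let $r\ge10$ be a constant to be chosen, and let $q=\Theta(N^{1/r})$ be a prime with $q^r\ge N$. Following Karthik and Manurangsi, choose distinct polynomials $f_1,\dots,f_N$ of degree less than $r$ over $\mathbb F_q$, and distinct monic polynomials $g_1,\dots,g_N$ of degree $r$. Choose the two lists independently and uniformly.

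Two polynomials in the same list agree at no more than $r-1$ arguments. Let $e(i,i')\le r$ count the arguments at which $f_i$ and $g_{i'}$ agree. The difference $g_{i'}-f_i$ is a uniform monic polynomial of degree $r$, so

$$\Pr[e(i,i')=r]=\binom qr q^{-r}\ge r^{-r}.$$

Call $(i,i')$ a *witness* for $c$ if $e(i,i')=r$ and $\sum_ja^i_jb^{i'}_jc_j=0$. If an orthogonal triple exists, then with probability at least $r^{-r}$ some $c\in C$ has a witness.

**The testers.** Put

$$M=1000rd,\qquad \rho^2=\frac1{100rd},\qquad\theta=\frac{\rho^2}M,\qquad\nu=\frac M{M+2d}.$$

Tester $t$ has sites $\alpha_i,\beta_i,\pi_i$ of multiplicity $M$ for $i\in[N]$. The $\pi_i$ are tokens of type $t$.

For each $j\in[d]$, it also has a *wire* of single points $p_{j,l}$, where $-N\le l\le4N$. Only the points with $l\ge l_j$ have been inserted, and initially $l_j=0$. The tester *holds* the vector $c$ given by $c_j=l_j\bmod2$. Inserting $p_{j,l_j-1}$ flips $c_j$.

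The edges of $\Gamma$ and their values are:

- $w(p_{j,l},p_{j,l+1})=12-\frac{l+N}{100N}$, which lies in $[11.95,12]$;
- $w(\alpha_i,p_{j,l})=11$ for $l\in\{4i-3,4i-2,4i-1\}$; and,
- $w(\alpha_i,\pi_i)=10-\theta/2$.

All other similarities among tester sites are given by $\phi$, with separate coordinates for each tester. Let $\chi_f\in\{0,1\}^{q^2}$ indicate the graph of $f$, and let $\mathbf e_j$ be the $j$-th basis vector of $\mathbb R^d$. Set

$$\phi(\alpha_i)=\bigl(\sqrt{10/r}\,\chi_{f_i},\,0\bigr),\quad \phi(\beta_i)=\bigl(\sqrt{10/r}\,\chi_{g_i},\,-\rho b^i\bigr),\quad \phi(p_{j,4i-3})=\bigl(0,\,\rho a^i_j\mathbf e_j\bigr),$$

and $\phi=0$ elsewhere.

Choose $m=N(d\log N)^{O(1)}$ so that the testers, with complete wires, have at most $H/100$ points in total. Apply Lemma 3 with $\eta\le\min\{\theta/10,\,W/(4m)\}$. We can take $L=q^2(d\log N)^{O(1)}$. Hence $D=N^{O(1/r)}d^{O(1)}$, with absolute constants in the exponents.

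**Lemma 7.** *HAC reaches the situation of Lemma 4. Tester $t$ then has a free token if and only if the vector it holds has a witness.*

*Proof.* After merging copies, HAC passes through three stages. The values below are ideal similarities.

*Stage 1.* Consecutive wire singletons have similarity at least $11.95$, and all other pairs of clusters have at most $11$. Values strictly decrease along each wire. So HAC pairs each wire consecutively, starting from $l_j$, and possibly leaves $p_{j,4N}$ alone.

In wire $j$, exactly one pair has both points adjacent to $\alpha_i$. It is $\{p_{j,4i-3},p_{j,4i-2}\}$ if $c_j=1$, and $\{p_{j,4i-2},p_{j,4i-1}\}$ if $c_j=0$.

*Stage 2.* The cluster of $\alpha_i$ has similarity at least $11\nu>10.9$ to each of these $d$ pairs that it has not yet absorbed. All other similarities are at most $10$. So $\alpha_i$ absorbs exactly these pairs, forming a cluster $E_i$ of $M+2d$ points.

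*Stage 3.* Now

$$\overline w(E_i,\beta_{i'})=\nu\Bigl(\frac{10\,e(i,i')}r-\theta\sum_ja^i_jb^{i'}_jc_j\Bigr),\qquad \overline w(E_i,\pi_i)=\nu\Bigl(10-\frac\theta2\Bigr).$$

The first value is $10\nu$ for a witness, and at most $\nu(10-\theta)$ otherwise.

Call the $E_i$ of all testers *left* clusters, and all other current clusters *right* clusters. Two clusters on the same side have similarity at most $10-9/r$. This follows from the agreement bound for polynomials in one list, from $\rho^2d=1/(100r)$, and from $9\le10-9/r$. Every left–right pair not displayed above has similarity below $6$.

A union of $E_i$ with one $\beta_{i'}$ or with $\pi_i$ has at least a third of its points on each side. Its similarity to any other cluster is therefore at most $10-3/r$.

Let $\tau=\nu(10-3\theta/4)$, which exceeds $10-1/r$. Since $\eta<\nu\theta/4$, the merges above $\tau$ are as follows. First, HAC forms a maximal matching of witness pairs. Then it joins each unmatched $E_i$ to $\pi_i$. So a token remains free exactly when its tester has a witness.

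Every other tester cluster now has similarity at most $5$ to the key, to each lid and to each free token. These clusters are the debris. ∎

**The reduction.** Keep a list of candidates, initially $C$. In one *pass*, divide the list into batches of $J$, setting aside any remainder. Start fresh copies of the online algorithm, and insert the selector and the initial testers. For each batch, extend the wires so that the $J$ testers hold its $J$ vectors. Then discard the vector returned by Lemma 6.

Each wire is extended at most $N$ times. The stream is determined before the pass begins, so Lemma 6 applies. By Lemmas 4 and 7, a batch containing a vector with a witness retains one.

A pass on at least $J$ candidates removes at least a $1/(2J)$ fraction of them. After $O(J\log N)$ passes, fewer than $J$ remain. Check these against all of $A\times B$ in time $O(JN^2d)$. Repeat the whole procedure $O(r^r)$ times with new polynomials. This finds an orthogonal triple with probability at least $2/3$ if one exists.

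Every stream has $n=N(d\log N)^{O(1)}$ points. The total time is

$$n^{3-\gamma}D^{O(1)}(\log N)^{O(1)}=N^{3-\gamma+O(1/r)}d^{O(1)}.$$

For a large enough constant $r$, this is at most $N^{3-\gamma/2}d^{O(1)}$, contradicting Assumption 2. ∎
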